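# When Is Constant Freezing Age-Optimal? Exact Results for Dual-Queue Systems with Identical Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generate-at-will source with two parallel servers can lower its Age of Information (AoI) by freezing, that is, by suspending sampling for a constant time $k$ after each sample. We ask when this rule minimizes the average AoI among all causal policies. The servers are identical and non-preemptive, with i.i.d. service times of range $[a,b]$.

If $b\le 5a/4$, freezing is optimal for every service distribution, in slotted and in continuous time, with a parameter $k^\circ$ determined by a scalar recursion. Conversely, in continuous time with a finite-variance density that is positive on $(a,b)$, a freezing policy that can produce an obsolete packet is never optimal. For symmetric unimodal densities, freezing is optimal if and only if $k^\circ\ge b-a$. For uniform densities this condition reads $b/a\le1.597\ldots$.

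Finally, for fixed bounded jitter of variance $\sigma^2$ around a growing mean $m$, the optimal parameter is $m/2-(3\sigma^2m/16)^{1/3}+O(m^{1/6})$. Under an aperiodicity condition, the best possible gain over zero-wait tends to $6.25\%$.

## I. Introduction

Remote monitoring and control depend on how fresh the information at the receiver is. AoI measures this as the time since the newest delivered sample was taken [1]. Sending updates over several servers is a natural way to reduce it, but the source must then decide how to space its samples.

For one non-preemptive server with i.i.d. service times, this problem is solved. The authors of [2] and [3, Thm. 4] showed that it is optimal to sample once the server is idle and a fixed time has passed since the previous sample. In other words, constant freezing is optimal. Single-server optimality results have recently been extended to preemption [4], [5].

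For parallel servers, the works [6]–[8] analyze or schedule updates whose generation times are not controlled. Generate-at-will dual-queue systems were studied under the zero-wait (ZW) policy in [9]. The authors of [10] introduced freezing for two exponential servers, together with preemption of obsolete packets.

The closest work is that of Feng, Akar, Chen and Motani [11]. They compute the AoI distribution of the slotted, non-preemptive dual-queue system with constant freezing, and optimize the freezing parameter numerically. They find freezing most useful for identical servers with large mean and small variance. Their method evaluates a given policy, so it does not show whether a history-dependent policy could do better. We are not aware of an exact optimality result for this system with random service times.

For two identical servers, this paper makes the following contributions.

1. We prove that constant freezing is optimal among all causal policies whenever $b\le5a/4$, in slotted or continuous time. This covers the large-mean, fixed-jitter regime of [11].
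2. For finite-variance densities that are positive on $(a,b)$, we prove that every freezing policy that can produce obsolete packets is strictly suboptimal. In particular, freezing is not optimal if $b\ge2a$.
3. For symmetric unimodal densities we obtain a necessary and sufficient condition for optimality, and we solve it explicitly for uniform densities.
4. For fixed bounded jitter and growing mean, we derive a cube-root law for the optimal parameter and find the limiting gain over ZW.

Section II gives the model. Section III constructs a value function and an optimality criterion. Section IV proves the main theorems, Section V gives explicit results, and Section VI concludes.

## II. System Model and Preliminaries

The time set $\mathbb T$ is $[0,\infty)$ or, in slotted time, $\{0,1,\dots\}$. Packets are generated at times $0=g_0\le g_1\le\cdots$ in $\mathbb T$, each on an idle server. There are two servers, service cannot be interrupted, and deliveries are acknowledged instantly.

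The service times $T_0,T_1,\ldots\in\mathbb T$ are i.i.d., positive and non-constant. They have mean $m$, essential infimum $a$ and essential supremum $b$. We put $d=b-a$ and let $T,T'$ be independent copies. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

A *causal policy* decides at each time using the acknowledgments received so far and an independent random seed. The AoI and its average are
$$\Delta(t)=t-\max\big(\{0\}\cup\{g_i:g_i+T_i\le t\}\big),\qquad \bar\Delta=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\Delta(s)\,ds .$$
Let $\Delta^*$ be the infimum of $\bar\Delta$ over causal policies. In slotted time, the per-slot average used in [11] equals $\bar\Delta-1/2$.

For $k\in\mathbb T$ with $k>0$, the *freezing policy* $\pi_k$ generates packet $i+1$ at the first time, no earlier than $g_i+k$, at which a server is idle. A packet is *obsolete* if a fresher one is delivered strictly before it. Thus $\pi_k$ can produce obsolete packets exactly when $k<d$.

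Define
$$G_i=g_i-g_{i-1},\qquad M_i=T_i\wedge(G_{i+1}+T_{i+1}),\qquad \omega(g)=\mathbb E(T-T'-g)^+ .$$
Let $\mathcal F_i$ be generated by the seed and $T_0,\dots,T_{i-1}$, so that $g_i$ is $\mathcal F_i$-measurable. The following area formula is a two-server counterpart of the infinite-server formula in [12].

**Lemma 1.** *Let $A_n=\sum_{i=1}^n(G_i^2/2+G_iM_i)$. Under every policy,*
$$g_{i+2}\ge g_i+M_i,\qquad \int_0^{g_n}\Delta\le A_n\le\int_0^{g_n+M_n}\Delta. \tag{1}$$

*Proof.* Packet $i+2$ cannot start before packet $i$ or $i+1$ is delivered. This gives the first inequality. It also shows that, for $x\in(g_{i-1},g_i]$, the first delivery of a packet generated at or after $x$ occurs at $D(x)=g_i+M_i$.

Hence $A_n=\int_0^{g_n}(D(x)-x)\,dx$, while $\Delta(t)$ is the length of $\{x>0:x\le t<D(x)\}$. Since $D$ is nondecreasing, Fubini's theorem gives the remaining inequalities. ∎

Suppose $b<\infty$. The *alternating policy* with parameter $\kappa\in\mathbb T$ uses the servers in turn, with $g_1=\kappa$ and $g_{i+1}=(g_i+\kappa)\vee(g_{i-1}+T_{i-1})$. Its gaps form the Markov chain
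$$G_{i+1}=\kappa\vee(T_{i-1}-G_i). \tag{2}$$
After a shift, this is the Lindley-type recursion of carousel models [13], [14].

Two consecutive steps that avoid $\kappa$ change the gap by a copy of $T-T'$. The chain therefore reaches $\kappa$ within a bounded number of steps with probability bounded away from zero, and it has a unique stationary law. With $G$ drawn from that law, put
$$\Lambda(\kappa)=\frac{\mathbb E G^2}{2\,\mathbb E G}.$$
By Lemma 1 and $M_i\le T_i$, the alternating policy has $\bar\Delta\le m+\Lambda(\kappa)$. If $\kappa\ge d$, deliveries are in order. The policy then has the same sampling times as $\pi_\kappa$, and
$$\bar\Delta(\pi_\kappa)=m+\Lambda(\kappa). \tag{3}$$

## III. Construction of a Convex Value Function

In this section $b<\infty$. We first solve the control problem in which packets are assumed never to overtake. We then give a criterion under which no policy can profit from overtaking.

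**Lemma 2.** *The function $\Lambda$ attains its minimum $\lambda$ at some $k^\circ$, which is unique in continuous time. Put $p(g)=g^2/2-\lambda g$. There is a convex function $F$ on $\mathbb T$ such that, for every minimizer $k^\circ$,*
$$F(g)=p(g)+\mathbb E\varphi(T-g),\qquad \varphi(x)=F(x\vee k^\circ),\qquad F(k^\circ)=\min F=0. \tag{4}$$
*With $\iota=1$ in slotted time and $\iota=0$ otherwise,*
$$\frac{k^\circ}{2}\vee\frac m4\le\lambda\le\frac b4+\frac{\iota}{4b},\qquad k^\circ\le\frac b2. \tag{5}$$
*Moreover, $\varphi\ge p$ on $\mathbb T$, with equality for $x\ge b-k^\circ$.*

*Proof.* Let $K$ be the set of convex, nondecreasing, $b$-Lipschitz functions on $(-\infty,b]$ that vanish on $(-\infty,0]$. In slotted time we use integer arguments only. The set $K$ is convex and compact in the supremum norm. For $\psi\in K$ put
$$\ell(\psi)=\inf_{g\in\mathbb T,\,g>0}\Big[\frac g2+\frac{\mathbb E\psi(T-g)}g\Big],\qquad F_\psi(g)=\frac{g^2}2-\ell(\psi)g+\mathbb E\psi(T-g).$$
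Then $0\le\ell(\psi)\le b/2$, and $F_\psi$ is convex with minimum $0$. (If the infimum is approached only as $g\downarrow0$, then $F_\psi(0)=0$.)

Restricting the infimum to $g\ge\eta$, for $0<\eta\le1$, raises it by at most $\eta/2$. Hence $\|\psi-\psi'\|\le\eta^2$ implies $|\ell(\psi)-\ell(\psi')|\le3\eta/2$. It follows that the map
$$(\mathcal L\psi)(x)=\min_{g\in\mathbb T,\,g\ge x}F_\psi(g)$$
is continuous. It maps $K$ into $K$, where the Lipschitz bound holds because $F_\psi(g)-g^2/2$ is nonincreasing. Schauder's theorem gives a fixed point $\varphi$. Set $F=F_\varphi$ and $\lambda=\ell(\varphi)$, and extend $\varphi$ beyond $b$ by the same formula.

Take a stationary step $G'=\kappa\vee X$ of (2), where $X=T-G$. Then
$$\mathbb E\,p(G)=\mathbb E[F(G')-\varphi(X)]\ge0 .$$
Thus $\Lambda(\kappa)\ge\lambda$, with equality if $\kappa$ minimizes $F$.

For the converse, note that $\Pr(X<\kappa)>0$, since otherwise $\operatorname{Var}G'=\operatorname{Var}T+\operatorname{Var}G$. Equality therefore forces $F(\kappa)=\varphi(x)$ for some $x<\kappa$, and by convexity $\kappa$ minimizes $F$. This proves (4). Strict convexity gives uniqueness in continuous time.

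The lower bound in (5) follows from $\Lambda(\kappa)\ge\mathbb EG/2$, $G\ge\kappa$ and $G+G'\ge T$. For the upper bound, let $x,y\in\mathbb T$ with $x+y=b$. Adding $\varphi(x)\le p(x)+\varphi(y)$ and $\varphi(y)\le p(y)+\varphi(x)$ gives $\lambda\le(x^2+y^2)/(2b)$. Now choose $x$ and $y$ as nearly equal as possible. The bound $k^\circ\le b/2$ follows, using integrality and $b\ge2$ in slotted time.

Finally, $\varphi=F\ge p$ above $k^\circ$, and $p\le0=\varphi$ on $[0,k^\circ]$. For $x\ge b-k^\circ$ we have $x\ge k^\circ$ and $\varphi(T-x)=0$, so $\varphi(x)=p(x)$. ∎

**Lemma 3.** *Suppose that for all $g\in\mathbb T$ with $g<d$,*
$$F(g)\ge\mathbb E\Big[(T-T'-g)^+\Big(b-\lambda+\frac{T+T'-g}{2}\Big)\Big]. \tag{6}$$
*Then $k^\circ\ge d$, the policy $\pi_{k^\circ}$ is optimal, and $\Delta^*=m+\lambda$.*

*Proof.* The right side of (6) is positive and $F(k^\circ)=0$, so $k^\circ\ge d$. Together with (5), this gives
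$$0<d\le k^\circ\le b-k^\circ\le a.$$
By (3), it remains to show that every policy has $\bar\Delta\ge m+\lambda$.

Put $v(g)=\mathbb E\varphi\big((T-g)\wedge T'\big)$. Since $\varphi=p$ on $[a,\infty)$,
$$F(g)-p(g)-v(g)=\mathbb E\Big[(T-T'-g)^+\Big(\frac{T+T'-g}2-\lambda\Big)\Big].$$
Consequently
$$p(g)+v(g)-b\,\omega(g)\ge\varphi(g)\qquad(g\in\mathbb T). \tag{7}$$
For $g<d$ this is (6). For $g\ge d$ the left side equals $F(g)$.

Fix a policy and a horizon $t\in\mathbb T$, $t>0$. From time $t$ on, replace the policy by ZW, which samples whenever a server is idle. This leaves $\Delta$ unchanged on $[0,t]$. Let $N=\min\{n:g_n\ge t\}$. Then $N$ is bounded, $g_N\le t+b$, and $\{i\le N\}\in\mathcal F_{i-1}$.

Put $X_i=(T_i-G_{i+1})\wedge T_{i+1}$ and $X_{-1}=0$. By (1), $X_{i-2}\le G_i\wedge b$.

Nothing is learned about $T_i$ before time $g_i+a$, so $G_{i+1}\wedge a$ is $\mathcal F_i$-measurable. When $G_{i+1}\ge a$, the quantities $T_i-M_i$, $\varphi(X_i)$, $\omega(G_{i+1})$ and $v(G_{i+1})$ all vanish. Therefore
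$$\mathbb E[M_i\mid\mathcal F_i]=m-\omega(G_{i+1}),\qquad \mathbb E[\varphi(X_i)\mid\mathcal F_i]=v(G_{i+1}). \tag{8}$$

Beyond $b$, the slope of $\varphi$ is at least $b-\lambda\ge b/2\ge\omega(0)$. Hence
$$\varphi(G_i)-G_i\,\omega(G_{i+1})\ge\varphi(G_i\wedge b)-b\,\omega(G_{i+1}).$$
Combining this with (7) gives
$$p(G_i)-G_i\,\omega(G_{i+1})\ge\varphi(X_{i-2})-v(G_i)+b\,[\omega(G_i)-\omega(G_{i+1})].$$
Sum over $1\le i\le N$ and take expectations. By (8), we may replace $v(G_i)$ by $\varphi(X_{i-1})$, and the right side then telescopes. We obtain
$$\mathbb E[A_N-(m+\lambda)g_N]\ge-\varphi(b)-b\,\omega(0).$$

Let $I=\int_0^t\Delta$. Since $I\ge\Delta(t)^2/2$, Lemma 1 gives $A_N\le I+2b\sqrt{2I}+4b^2$. Thus
$$\mathbb EI+2b\sqrt{2\,\mathbb EI}\ge(m+\lambda)t-O(1),$$
which implies $\liminf_{t\to\infty}\mathbb EI/t\ge m+\lambda$. ∎

## IV. Exact Optimality Conditions for Freezing

We begin with two sufficient conditions.

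**Theorem 1.** *The policy $\pi_{k^\circ}$ is optimal among all causal policies, and $\Delta^*=m+\lambda$, in each of the following cases:*

*(i) $b\le5a/4$, in slotted or continuous time;*

*(ii) time is continuous, $T$ has a symmetric unimodal density, and $k^\circ\ge b-a$.*

*Proof.* We verify (6).

(i) Let $g<d$ and $y=a/4-g$. Then $y>0$, and $y\ge1$ in slotted time. By $\varphi\ge p$ and Jensen's inequality,
$$F(g)\ge p(g)+p(m-g)=g^2-mg+m^2/2-\lambda m. \tag{9}$$
By (5), $\lambda m\le5am/16+\iota/4$. The resulting lower bound increases in $m$ for $m\ge a$. Setting $m=a$ gives
$$F(g)\ge y(y+a/2)-\iota/4 .$$
On the other side of (6),
$$\omega(g)=\int_a^{b-g}\Pr(T\le x)\Pr(T>x+g)\,dx\le y/4,$$
because the two probabilities sum to at most one. On $\{T-g>T'\}$, the second factor in (6) is at most $2b-g-\lambda\le2a+y$. So the left side of (6) exceeds the right side by at least $(3y^2-\iota)/4\ge0$.

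(ii) Rescale time so that $k^\circ=1$. Since $T$ has a density, $F$ is continuously differentiable, and $F'(1)=0$ reads $1-\lambda=\mathbb E\varphi'(T-1)$. For $x>1$, (4) gives $x-1\le\varphi'(x)\le x-\lambda$. These two bounds yield
$$(1-\lambda)\Pr(T\le2)\le\mathbb E(T-2)^+\le1-\lambda. \tag{10}$$
The second inequality and $\lambda\ge m/4$ give $m-2\le1-m/4$. In the original units,
$$m\le12k^\circ/5. \tag{11}$$
So far we have used only that $T$ is bounded and has a density.

Now use $d\le1$ and the shape assumption. The variable $T-m$ is a mixture of centered uniform variables of width at most $1$. It is therefore below the uniform law on $[-\frac12,\frac12]$ in convex order. For $g<d$ and $\varepsilon=1-g$, we get
$$\omega(g)\le\varepsilon^3/6,\qquad \mathbb E(T-m)^+=\mathbb E(m-T)^+\le1/8 .$$

We claim that $m\ge2$. Otherwise $\lambda\le b/4<5/8$ and $\Pr(T\le2)\ge1/2$. The left side of (10) would then exceed $3/16$, while its middle term would be at most $1/8$.

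The reflection $(T,T')\mapsto(2m-T',2m-T)$ preserves the joint law and the difference $T-T'$. So the right side of (6) equals $(b+m-\lambda-g/2)\,\omega(g)$. By $b\le m+1/2$, $\lambda\ge m/4$ and (11), it is at most
$$\Big(\frac{7m}4+\frac\varepsilon2\Big)\frac{\varepsilon^3}6\le\frac{47}{60}\,\varepsilon^3 .$$

For the left side, the function $\varphi(x)-((x-1)^+)^2/2$ is convex. Expand (4) about $g=1$, where $F=F'=0$, and apply Jensen's inequality with $\mathbb E(2-T)^+\le1/8$:
$$F(g)\ge\frac{\varepsilon^2}2+\frac12\,\mathbb E\Big[\big((\varepsilon-(2-T)^+)^+\big)^2\Big]\ge\frac{\varepsilon^2}2+\frac12\big((\varepsilon-\tfrac18)^+\big)^2 .$$
If $\varepsilon\le3/5$, then $\frac{47}{60}\varepsilon^3\le0.47\varepsilon^2\le F(g)$. If $\varepsilon\ge3/5$, then
$$F(g)\ge\tfrac12\big(1+(19/24)^2\big)\varepsilon^2>0.81\,\varepsilon^2>\tfrac{47}{60}\varepsilon^3 .$$
Thus (6) holds in both ranges. ∎

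The converse rests on the following observation. When overtaking is possible, the next packet acts as a backup for the current one. By Lemma 1, this backup is worth more when the gap before the current packet was longer. A constant freeze cannot respond to that gap.

**Theorem 2.** *Let time be continuous and $\mathbb ET^2<\infty$. Suppose $T$ has a density that is positive on $(a,b)$, where $b\le\infty$. If $\pi_k$ is optimal for some $k>0$, then*
$$b-a\le k<b/2\qquad\text{and}\qquad k=k^\circ .$$
*In particular, no freezing policy is optimal if $b\ge2a$.*

*Proof.* **Step 1: Dynamics.** Allow a freeze of length $k_i$, chosen at time $g_i$. Let $R_0=0$ and $R_i=\max_{j<i}(g_j+T_j)-g_i$. When positive, $R_i$ is the remaining service time on the other server. Then
$$G_{i+1}=k_i\vee(R_i\wedge T_i),\qquad R_{i+1}=(R_i\vee T_i)-G_{i+1}. \tag{12}$$
Also $M_i=T_i\wedge\big((k_i\vee R_i)+T_{i+1}\big)$, so
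$$\mathbb E[M_i\mid\mathcal F_i]=m-\omega(k_i\vee R_i). \tag{13}$$
Put $Y_i=(R_i-k)^+$ and $S_i=(T_i-k)^+$. When $k_i=k$, (12) becomes a recursion of Kiefer–Wolfowitz type [15]:
$$G_{i+1}=k+(Y_i\wedge S_i),\qquad Y_{i+1}=(|Y_i-S_i|-k)^+ . \tag{14}$$

**Step 2: Excluding $k\ge b/2$.** Under $\pi_k$ we have $Y_i\le(b-2k)^+$. For $k\ge b/2$ all gaps therefore equal $k$, and $\bar\Delta(\pi_k)=k/2+m-\omega(k)$ increases in $k$.

For $k=b/2-\varepsilon$ with $\varepsilon>0$ small, $Y_i\le2\varepsilon$, and $Y_i>0$ requires $T_{i-1}>b-2\varepsilon$. Hence $\mathbb EY_i=o(\varepsilon)$ uniformly in $i$. By Lemma 1, (13) and (14),
$$\bar\Delta(\pi_k)=k/2+m-\omega(k)+o(\varepsilon)\le\bar\Delta(\pi_{b/2})-\varepsilon/2+o(\varepsilon).$$
So no $k\ge b/2$ is optimal. From now on $k<b/2$.

**Step 3: Regularity of the relative cost.** Choose $\delta\in(0,k/2]$ so that the event $\{\delta\le S_0-S_1\le k/2\}$ has positive probability. Define
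$$\nu=\min\{i\ge1:|Y_{i-1}-S_{i-1}|\le k-\delta\}.$$
On that event, starting from $Y_0=y$, either $\nu=1$ or $|Y_1-S_1|\le y+k-\delta$. There are two cases to check.

- If $y\ge S_0$, both $Y_1$ and $S_1$ lie in $[0,y]$.
- If $y<S_0$ and $\nu>1$, then $0\le Y_1-(S_0-y-k)\le\delta$, so $0\le S_1-Y_1\le y+k-\delta$.

Such a pair of steps thus triggers $\nu$ or lowers $Y$ to at most $(y-\delta)^+$, and it triggers $\nu$ if $y=0$. From any bounded set, $\nu$ therefore occurs within a bounded number of steps with probability bounded away from zero.

Moreover, $\mathbb E_yY_1\le y+m$ for all $y$, and $\mathbb E_yY_1\le y-k+\mathbb E(S_0-y)^+\le y-k/2$ for large $y$. Foster's criterion gives $\mathbb E_y\nu\le C(1+y)$, where $C$ denotes a generic constant.

Let $\gamma=\bar\Delta(\pi_k)$ and $\tau=\min\{i\ge1:Y_i=0\}\le\nu$. Define
$$c_i=\frac{G_i^2}2+G_i\big(m-\omega(k_i\vee R_i)-\gamma\big),\qquad H(y)=\mathbb E_y\sum_{i=1}^{\tau}c_i ,$$
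where $H$ is computed under $\pi_k$. It is finite by Wald's identity, since $G_i\le k+T_{i-1}$. Lemma 1, (13) and the renewal-reward theorem give $H(0)=0$.

For $|y-y'|\le\delta$, run (14) from both points with the same service times. The two chains stay within $|y-y'|$ of each other. Both equal $0$ at the time $\nu$ defined by the first chain.

Complete cycles from $0$ have mean cost zero, so by Wald's identity both sums may be stopped at $\nu$. Their terms differ by at most $C(1+T_{i-1})|y-y'|$. Hence
$$|H(y)-H(y')|\le C(1+y)\,|y-y'|. \tag{15}$$

**Step 4: An improvement when $k<d$.** Put $a'=a\vee k$. Since $k<d$ and $k<b/2$, we can choose $\eta>0$ with $a'+k+2\eta<b$. Start with $R_0\le k$, let $U=k+T_1-T_0+T_3$, and define
$$\mathcal A=\{T_0>2k,\quad 0<T_1-T_0<\eta,\quad a'<T_3<a'+\eta,\quad T_2>U\}.$$
This event has positive probability. On it, (12) gives
$$G_1=k,\quad G_2=T_0-k,\quad G_3=k+T_1-T_0,\quad G_4=T_3,\quad R_4=T_2-U .$$
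At time $g_4$, packets $0$, $1$ and $3$ have been delivered, and packet $2$ has been in service for time $U$. The source can therefore recognize $\mathcal A$ at that time, and it knows $U$ and $T_3$.

Given $\mathcal A$ and $U$, the variable $T_3$ is non-degenerate and independent of $(R_4,T_4)$. Also $\Pr(R_4<k\mid U,\mathcal A)>0$, because $a<U<b$. Consequently the bounded variable
$$\zeta=\mathbf 1_{\mathcal A}\,\big(T_3-\mathbb E[T_3\mid U,\mathcal A]\big)$$
satisfies
$$\mathbb E[\zeta\,\Psi(R_4,T_4)]=0\ \text{ for every integrable }\Psi,\qquad \mathbb E[\zeta\,T_3\mathbf 1\{R_4<k\}]>0 . \tag{16}$$

For small $\varepsilon$, use $k_4=k-\varepsilon\zeta$ and $k_i=k$ otherwise. End the cycle at the first $N\ge5$ with $R_N\le k$, and restart with packet $N$ in the role of packet $0$. The condition $R_N\le k$ is observed by time $g_N+k$, so this policy is causal. Its cycles are i.i.d., and its average AoI is $\gamma+J(\varepsilon)/\mathbb Eg_N$, where
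$$J(\varepsilon)=\mathbb E\big[c_1+\dots+c_5+H(Y_5)\big],\qquad J(0)=0 .$$

The terms $c_1,c_2,c_3$ do not depend on $\varepsilon$. By (12), $c_5+H(Y_5)$ is a function $Q(k_4,R_4,T_4)$. By (15), $Q$ is Lipschitz in $k_4$ near $k$, with an integrable constant.

If $R_4\wedge T_4>k$, then $Q$ is locally constant in $k_4$. If $R_4\wedge T_4<k$, it is built from polynomials in $k_4$ and locally Lipschitz functions of $(R_4\vee T_4)-k_4$. Since $(R_4,T_4)$ has a density on $\mathcal A$, $Q$ is almost surely differentiable at $k_4=k$ on $\mathcal A$. By dominated convergence and (16), its contribution to $J'(0)$ is
$$-\mathbb E[\zeta\,\partial_1Q(k,R_4,T_4)]=0 .$$

Only $c_4$ remains. Since $\omega'(k)=-\Pr(T-T'>k)<0$,
$$J'(0)=-\Pr(T-T'>k)\;\mathbb E[\zeta\,T_3\mathbf 1\{R_4<k\}]<0 .$$
Thus $\pi_k$ is not optimal when $k<d$.

An optimal $\pi_k$ must therefore have $k\ge d$, so $b<\infty$ and (3) applies. Comparison with the alternating policy with parameter $k^\circ$ gives $\Lambda(k)=\lambda$. Hence $k=k^\circ$. ∎

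Theorems 1(ii) and 2 together give an exact characterization.

**Corollary 1.** *In continuous time, let $T$ have a symmetric unimodal density on $[a,b]$. Some freezing policy is optimal among all causal policies if and only if $k^\circ\ge b-a$. In that case $\pi_{k^\circ}$ is the only optimal freezing policy.*

The ratio $2$ in Theorem 2 is sharp. Fix $b<2a$ and let the density concentrate near $b$. By (5) and (9), $F(g)\ge(m/2-g)^2-m(b-m)/4$, which stays bounded away from zero on $[0,d)$. The right side of (6) tends to zero uniformly, so freezing eventually becomes optimal.

The ratio $5/4$ in Theorem 1 cannot be replaced by any number above $3/2$. Fix $b>3a/2$ and let the density concentrate near $a$. Then $k^\circ\le2\Lambda(a/2)\to a/2<d$, and Theorem 2 rules out every freezing policy.

## V. Explicit Results

### A. Uniform Service Times

**Theorem 3.** *Let time be continuous and let $T$ be uniform on $[a,b]$. Some freezing policy is optimal if and only if*
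$$\frac ba\le\frac{2+2\theta_0}{1+2\theta_0}=1.597\ldots,$$
*where $\theta_0=0.3370\ldots$ is the unique root in $(0,\frac12)$ of*
$$\tan\Big(\frac\pi4+\theta\Big)=\frac{(1+2\theta)^2}{4\theta}.$$

*Proof.* Rescale so that $d=1$, and write $k=k^\circ$. By Corollary 1, we must show that $k\ge1$ exactly when $b\ge2+2\theta_0$. If $a>2k$, then (11) gives $k>5/4$ and $b>7/2$, so both conditions hold.

Suppose $a\le2k$, and put $\theta=b/2-k\in[0,\frac12]$. On $[k,b-k]$, differentiating (4) gives
$$F'(g)=g-\lambda-F(b-g). \tag{17}$$
Thus $y(x)=1+F'(b/2+x)$ satisfies $y'(x)=y(-x)$ for $|x|\le\theta$. Reflection equations of this kind also arise in [13], [14]. The solution is a multiple of $\sin(x+\pi/4)$. Since $y(-\theta)=1$,
$$z:=F'(b-k)=\tan(\pi/4+\theta)-1 .$$

At $g=b-k$, (17) gives $z=b-k-\lambda$. At $g=k$, it gives $k-\lambda=p(b-k)=(z^2-\lambda^2)/2$. Hence
$$\lambda=\sqrt{z^2-2z+4\theta},\qquad k=\lambda+z-2\theta,\qquad b=2k+2\theta . \tag{18}$$
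The $\theta$-derivatives of $z-2\theta$ and $\lambda^2$ are $2z+z^2$ and $2z^2+2z^3$. So $k$ and $b$ in (18) increase strictly with $\theta$, and $k$ runs from $0$ to a value above $1$.

Setting $k=1$ gives $4\theta z=1+4\theta^2$, which is the stated equation. Its root is unique, because on $(0,\frac12)$ the tangent increases and $(1+2\theta)^2/(4\theta)$ decreases. At that root, $b=2+2\theta_0$. ∎

### B. Optimum Freezing Parameter for Large Mean Service Times

**Theorem 4.** *Let $T=m+\xi$, where $\xi$ has a fixed law with mean $0$, variance $\sigma^2>0$ and $|\xi|\le w$. Time may be continuous or, if $m+\xi$ is integer-valued, slotted. For $m\ge9w$, the policy $\pi_{k^\circ}$ is optimal. As $m\to\infty$,*
$$k^\circ=\frac m2-\Big(\frac{3\sigma^2m}{16}\Big)^{1/3}+O(m^{1/6}),\qquad \Delta^*=\frac{5m}4+\Big(\frac{3\sigma^2}{16}\Big)^{2/3}m^{-1/3}+O(m^{-2/3}).$$
*If $\xi$ has a density or, in slotted time, takes two values that differ by one, then $1-\Delta^*/\bar\Delta(\mathrm{ZW})\to1/16$.*

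*Proof.* Optimality follows from Theorem 1(i), so it remains to minimize $\Lambda$. Put $s=m/2-\kappa$ and $Z=G-m/2$. A stationary step of (2) reads $Z'=\xi-Z+L$, where $L\ge0$ and $Z'=-s$ on $\{L>0\}$. Hence $\mathbb EL=2\,\mathbb EZ$ and
$$\Lambda(\kappa)-\frac m4=\frac{\mathbb EL}4+\frac{\operatorname{Var}Z}{m+\mathbb EL}. \tag{19}$$
If $s<0$, then $Z+Z'\ge\xi^+$, so (19) is at least the positive constant $\mathbb E\xi^+/4$.

If $s\ge0$, then $-s\le Z\le s+w$ and $L\le2w$. Taking second and fourth moments in $Z'-L=\xi-Z$ gives
$$\mathbb E[(s+L)^2-s^2]=\sigma^2,$$
$$\mathbb E[(s+L)^4-s^4]=6\sigma^2\,\mathbb EZ^2-4\,\mathbb E\xi^3\,\mathbb EZ+\mathbb E\xi^4 .$$
The first identity gives $\mathbb EL=\sigma^2/(2x)$ for some $x\in[s,s+w]$. It also shows that the left side of the second lies between $2s^2\sigma^2$ and $2(s+2w)^2\sigma^2$. Therefore $\operatorname{Var}Z=x^2/3+O(1+x)$.

Put $s_*=(3\sigma^2m/16)^{1/3}$. Uniformly in $0\le s\le m/2$, (19) equals
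$$\frac{\sigma^2}{8x}+\frac{x^2}{3m}+O\Big(\frac{1+x}m\Big)=\frac{s_*^2}m+\frac{(x-s_*)^2(x+2s_*)}{3mx}+O\Big(\frac{1+x}m\Big).$$
Choosing $s$ within $1$ of $s_*$ gives the value $s_*^2/m+O(s_*/m)$. For large $m$, a minimizer must therefore have $s\ge0$ and $(x-s_*)^2=O(1+x+s_*)$. Thus $x=s_*+O(\sqrt{s_*})$, and both expansions follow.

Under ZW, the servers are independent renewal processes, and $\Delta$ is the smaller of their individual ages. By the renewal theorem, each age converges in law to a service time plus an independent equilibrium service time. Divided by $m$, this sum is bounded and tends in law to a uniform variable on $[1,2]$. Hence $\bar\Delta(\mathrm{ZW})/m\to4/3$, and the gain tends to $1-\frac{5/4}{4/3}=\frac1{16}$. ∎

The cube root comes from balancing waiting, of order $\sigma^2/s$, against uneven spacing, of order $s^2/m$. The same type of balance is familiar from control with small transaction costs [16].

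For triangular service times of variance $0.5$, the authors of [11] observed gains of up to $6.17\%$ and noted that their model could not reach larger means. For identical servers, Theorem 4 shows that these gains converge to $6.25\%$. It also shows that, for all sufficiently large means, no causal policy improves on their best freezing parameter.

## VI. Conclusions

For one non-preemptive server with i.i.d. service times, constant freezing is always optimal. For two identical servers, it remains optimal whenever $b\le5a/4$, in slotted or continuous time. For finite-variance densities that are positive on an interval, it fails as soon as it can produce obsolete packets. For symmetric unimodal densities, the exact boundary is $k^\circ=b-a$.

Several questions remain open. The largest ratio $b/a$ that guarantees optimality for every distribution lies in $[5/4,3/2]$, but we have not determined it. Our necessary condition uses small perturbations of the freeze and is not claimed in slotted time. Heterogeneous servers and systems with three or more servers are also left for future work.
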